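# Exact distributed quantile regression with missing covariates in an optimal number of communication rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse probability weighting turns quantile regression with missing covariates into a weighted linear program. Fan, Zhou, Zhou, Tong and Lin recently proved that a distributed ADMM converges to its solution, but gave no rate. We determine how many communication rounds are needed once the weights are available. We assume an i.i.d. pooled sample of size $n$, bounded covariates, a bounded conditional density that is Lipschitz at the target quantile, a nonsingular Hessian, and bounded, accurately estimated weights. Our algorithm returns the exact centralized estimator, with probability tending to one, in $(2+o(1))\log_2\log n$ rounds. This holds for every split of the data across sites, and the dimension may grow. Only the last round transmits individual observations, $O(\log^2 n)$ of them in fixed dimension. We also prove matching lower bounds in fixed dimension. Suppose that $M\ge2$ sites each send $b\ge\log^3n$ bits per round, with $Mb\le n^{1/3}$, and put $\ell=\log_2\{\log n/\log(Mb)\}$. The optimal number of rounds for minimizing the objective to precision $n^{-2}$ is $\ell+O(1)$ for identically distributed sites of equal size. It is $2\ell+O(1)$ for arbitrary splits with $M\le b$.

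**Keywords** Communication complexity · Distributed algorithm · Missing covariates · Weighted quantile regression

## 1 Introduction

Multicenter medical studies often combine skewed outcomes, incomplete covariates and records that cannot be pooled. Quantile regression (QR) [1] handles the first feature and inverse probability weighting (IPW) the second [2]. Let $y_i\in\mathbb R$ be the response, $x_i\in\mathbb R^p$ the covariate vector, and $R_i$ the indicator that $x_i$ is complete. The weighted QR (WQR) estimator minimizes

$$L(\beta)=\frac1n\sum_{i=1}^n w_i\,\rho_\tau(y_i-x_i^T\beta),\qquad w_i=R_i/\hat\pi_i, \tag{1}$$

where $\rho_\tau(r)=r\psi(r)$, $\psi(r)=\tau-\mathbb 1(r<0)$, and $\hat\pi_i$ estimates the probability of a complete record.

For data held at $M$ sites, Fan et al. [3] proposed IPW-ADMM, an alternating direction method of multipliers for (1). Their Theorem 1 states that its iterates converge to a minimizer. Their Theorem 2 gives asymptotic normality of a sequential approximation. Neither says how much communication is needed to reproduce the centralized fit.

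Other results answer this question only in part. General ADMM theory gives an $O(1/k)$ rate [4] and, for piecewise linear problems, a linear rate with a data-dependent constant [5]. Smoothed and Newton-type estimators attain first-order statistical equivalence in few rounds [6–8], but do not return the minimizer of (1). Recent work also treats iterated site summaries [9] and sparse models [10, 11]. Distributed linear programming methods reach high accuracy on arbitrary data [12, 13]. With messages of polylogarithmic size, however, the guarantees we know for them are of order $\log n/\log\log n$ rounds or more, even for fixed $p$.

We strengthen the convergence guarantee of [3] in three ways, under the sampling conditions of Assumption 1 below.

1. Convergence in the limit is replaced by exact termination after $(2+o(1))\log_2\log n$ rounds, with high probability. The count does not depend on $M$, on the split, or on $p$ within the allowed range (Theorem 1).
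2. For fixed $p$ and the message sizes stated in the abstract, we find the optimal number of rounds up to an additive constant. Allowing heterogeneous sites doubles it (Theorems 2 and 3).
3. For identically distributed sites of equal size, fixed $p$ and $k$, and polylogarithmic $M$ and message size, the best achievable distance to the centralized estimator after $k$ rounds is $n^{-1+2^{-k-1}}$, up to logarithmic factors.

These gains come from a different algorithm; we give no new rate for IPW-ADMM itself. As in Theorem 1 of [3], the weights are an input, and the rounds spent estimating them are not counted.

Several ingredients are borrowed. Our Newton step is the one-step estimator of Bickel [14], whose iteration with discontinuous scores was studied for location parameters by Jurečková and Malý [15]. The last step is the screening device of Portnoy and Koenker [16]. The closest precedent concerns a single quantile of a randomly ordered stream, for which $\Theta(\log\log n)$ passes are needed with polylogarithmic memory [17–19]; see [20] for randomly partitioned inputs. Those lower bounds are worst case over the data values and do not cover samples from a smooth density. Like them, we use round elimination [21]. To our knowledge, the lower bounds for i.i.d. samples, the factor of two for heterogeneous sites, and exact termination in $O(\log\log n)$ rounds for regression with short messages are new.

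Section 2 presents the algorithm and its convergence theory. Section 3 determines the optimal number of rounds, and Sect. 4 concludes. All proofs are in the appendices.

## 2 The IPW-exact algorithm

The pooled observations $(y_i,x_i,R_i)$, $i\le n$, are i.i.d. Let $z_i$ consist of $y_i$ and the covariates that are always observed. Unless stated otherwise, the observations are assigned to sites by an arbitrary rule, which may depend on the data. Sites may therefore have any sizes and very different distributions.

### 2.1 The weights and regularity conditions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\xi\ge1$ be a known bound on $|x|$, and put

$$\varepsilon=\xi^2p\log n/n,\qquad h=\varepsilon^{1/3}.$$

**Assumption 1.** For a constant $\kappa\in(0,1]$:

(a) $P(R=1\mid y,x)=\pi(z)\ge\kappa$.

(b) $|x|\le\xi$, and $E|u^Tx|^3\le1/\kappa$ for all unit vectors $u$.

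(c) $E[x\psi(y-x^T\beta_0)]=0$ for some $|\beta_0|\le1/\kappa$. The conditional density of $y$ satisfies $f(\cdot\mid x)\le1/\kappa$ and
$$|f(x^T\beta_0+t\mid x)-f(x^T\beta_0\mid x)|\le|t|/\kappa\quad\text{for all }t.$$
The matrix $H=E[f(x^T\beta_0\mid x)xx^T]$ has smallest eigenvalue at least $\kappa$.

(d) With $w_i^0=R_i/\pi(z_i)$, the event $\mathcal W=\{|w_i-w_i^0|\le\sqrt\varepsilon\,w_i^0\text{ for all }i\}$ has probability tending to one.

The weights may depend on the whole sample in any way. In fixed dimension, (d) holds for a correctly specified logistic model with bounded $z$ and any $\sqrt n$-consistent coefficient estimate. We do not require the conditional quantile to be exactly linear.

### 2.2 Distributed computation for the QR parameter

Define

$$g(\beta)=\frac1n\sum_i w_ix_i\psi(y_i-x_i^T\beta),\qquad \hat H(\beta)=\frac1{2nh}\sum_i w_ix_ix_i^T\mathbb 1(|y_i-x_i^T\beta|\le h).$$

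Both are sums over sites, so one round of communication evaluates them. The vector $-g(\beta)$ is a subgradient of $L$. Since $g$ is not smoothed, the Newton step

$$\beta\ \leftarrow\ \beta+\hat H(\beta)^{-1}g(\beta) \tag{2}$$

carries no smoothing bias. If $\hat H(\beta)$ is singular, $\beta$ is left unchanged.

To finish, take a point $\tilde\beta$ and a radius $t$. Put $e_i=y_i-x_i^T\tilde\beta$ and $\mathcal B=\{i:R_i=1,\ |e_i|\le\xi t\}$. For $|\Delta|\le t$, no complete record outside $\mathcal B$ changes the sign of its residual. Hence $L(\tilde\beta+\Delta)$ equals a constant plus

$$\tilde L(\Delta)=\frac1n\sum_{i\in\mathcal B}w_i\rho_\tau(e_i-x_i^T\Delta)-\frac1n\sum_{i\notin\mathcal B}w_i\psi(e_i)x_i^T\Delta. \tag{3}$$

**Algorithm 1** IPW-exact for distributed weighted quantile regression

*Input:* the weighted data, the bound $\xi$, and an integer $T$.

1. **Initialization.** Starting from $0$, run $T$ steps of $\beta\leftarrow\beta+T^{-1/2}g(\beta)$. Average the $T$ points at which $g$ was evaluated.
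2. **Newton updates.** Starting from this average, apply (2) $2\lceil\log_2\log_2n\rceil$ times. Call the result $\tilde\beta$.
3. **Screening.** Take $t=\varepsilon\log n$. Each site sends $(e_i,x_i,w_i)$ for its indices in $\mathcal B$, together with its share of the linear term in (3).

*Output:* $\tilde\beta+\hat\Delta$, where $\hat\Delta$ minimizes (3) over $|\Delta|\le t$.

### 2.3 The convergence theory of IPW-exact

Let $\hat B$ be the set of minimizers of (1).

**Theorem 1** *Let Assumption 1 hold. There are $c,C>0$, depending only on $\kappa$, such that if $\varepsilon\le c$ and $n,T\ge C$, the following hold with probability at least $P(\mathcal W)-C/n$, simultaneously for all splits of the data.*

*(a) The set $\hat B$ is nonempty, and $|\tilde\beta-\hat\beta|\le C\varepsilon$ for every $\hat\beta\in\hat B$.*

*(b) The output of Algorithm 1 belongs to $\hat B$.*

*(c) The last round transmits at most $C\xi^3p\log^2n$ observations in total.*

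*The algorithm uses $T+2\lceil\log_2\log_2n\rceil+1$ rounds. In every round but the last, each site sends at most $p+p^2$ numbers.*

Letting $T$ diverge slowly gives $(2+o(1))\log_2\log n$ rounds. If $\xi^2\asymp p$, the condition on $\varepsilon$ holds whenever $p^2\log n=o(n)$. The bound in (c) is then $O(p^{5/2}\log^2n)$.

**Remark 1** The output can be certified. By convexity, $|\hat\Delta|<t$ implies that it minimizes (1), for any data with $|x_i|\le\xi$.

**Remark 2** If no observation may leave its site, one can stop at $\tilde\beta$, or use it to start IPW-ADMM. In fixed dimension, $\tilde\beta$ is already within $O(\log n/n)$ of the centralized estimator.

Consequently, the limit law of the centralized estimator [2] carries over, with no consistent starting value and no restriction on the sites.

**Corollary 1** *Let the law of the data be fixed and satisfy Assumption 1(a)–(c). Suppose that $z$ is bounded, that $\pi(z)=(1+e^{-z^T\gamma_0})^{-1}$, and that $F=E[\pi(1-\pi)zz^T]$ is nonsingular. Let the weights be fitted by maximum likelihood, and let $T\to\infty$. Then, for any split,*

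$$\sqrt n(\tilde\beta-\beta_0)\to_d N\{0,\ H^{-1}(\Omega-\Psi F^{-1}\Psi^T)H^{-1}\},$$

*where $\zeta=x\psi(y-x^T\beta_0)$, $\Omega=E[\zeta\zeta^T/\pi]$ and $\Psi=E[(1-\pi)\zeta z^T]$.*

## 3 The optimal number of rounds

### 3.1 The communication model

In each round of a *protocol*, every site sends $b$ bits to a coordinator, which holds no data. A message may depend on the site's data, on all messages from earlier rounds, and on public or private randomness. Computation and broadcasts by the coordinator are unrestricted.

Fix $A\ge2$. A protocol *solves* (1) if its output $\check\beta$ satisfies

$$L(\check\beta)-\min L\le n^{-A}.$$

This tolerance replaces exactness because messages now have finitely many bits. We call a split *homogeneous* if each site receives a prespecified set of $n/M$ indices.

Throughout this section, $p,\xi,\kappa,\tau$ and $A$ are fixed, and

$$M\ge2,\qquad b\ge\log^3n,\qquad Mb\le n^{1/3},\qquad \ell=\log_2\frac{\log n}{\log(Mb)}. \tag{4}$$

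### 3.2 Upper bounds

For a homogeneous split, let $\beta^{[1]}$ be the average of the $M$ local WQR estimators. Obtain $\beta^{[k]}$ from it by $k-1$ steps of (2), with all messages rounded to $O(\log n)$ bits. This takes $k$ rounds.

**Theorem 2** *Under Assumption 1 and (4), there is a constant $C$ such that each of the following holds with probability tending to one.*

*(a) For a homogeneous split, all $k\ge1$ and all $\hat\beta\in\hat B$,*
$$|\beta^{[k]}-\hat\beta|\le C\,\frac{\log n}{n}\,(M^3n)^{2^{-k-1}}.$$

*(b) For a homogeneous split, a protocol with at most $\ell+C$ rounds solves (1).*

*(c) If $M\le b$, a protocol with at most $2\ell+C$ rounds solves (1) for every split.*

### 3.3 Lower bounds

The next result applies to all protocols, even when nothing is missing. Put $\Lambda=Mb\log^2n$.

**Theorem 3** *Assume (4). There are constants $\kappa$ and $C$, depending only on $p$ and $\tau$, for which the following hold. All laws below satisfy Assumption 1 with $\xi=1$ and $w_i\equiv1$, and all $o(1)$ terms are uniform over protocols.*

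*(a) There is a law such that, under a homogeneous split, every $k$-round protocol with $n^{2^{-k-1}}\ge\Lambda^4$ satisfies*
$$P\big\{\operatorname{dist}(\check\beta,\hat B)\le n^{-1+2^{-k-1}}\Lambda^{-3}\big\}=o(1).$$

*(b) For the same law and split, every protocol with at most $\ell-C$ rounds solves (1) with probability $o(1)$.*

*(c) For every protocol with at most $2\ell-C$ rounds, there are a law and a splitting rule under which it solves (1) with probability $o(1)$.*

### 3.4 Communication cost comparison

The factor of two reflects two phases. Let $\delta$ be the current distance to $\hat B$. Above the scale $n^{-1/3}$, the obstacle is the unknown curvature of the pooled distribution, and a round reduces $\delta$ to about $\delta^2$. Below it, the obstacle is sampling noise, and a round reduces $\delta$ to about $\sqrt{\delta/n}$. Each phase takes $\ell+O(1)$ rounds. Identically distributed sites skip the first phase by solving their local problems. Theorem 3(c) shows that heterogeneous sites cannot skip it in general.

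IPW-ADMM sends $O(p)$ numbers per site and round. IPW-exact sends $O(p^2)$ numbers in its Newton rounds, the same order as the renewable method of [3].

## 4 Conclusion

Under Assumption 1, the centralized WQR estimator can be recovered exactly in a doubly logarithmic number of rounds. In fixed dimension and under (4), the optimal count is $\ell+O(1)$ for homogeneous splits, and $2\ell+O(1)$ for arbitrary splits with $M\le b$.

Our guarantees are probabilistic, whereas the convergence theorem of [3] is deterministic. Exact termination also discloses a small number of records. It remains open whether the same round count is attainable under a formal privacy constraint, and how the optimal message size depends on a growing $p$. We have not studied finite-sample performance numerically.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Constants in the proof of Theorem 1 depend only on $\kappa$. Put $\varepsilon_0=p\log n/n$, so that $\varepsilon=\xi^2\varepsilon_0$.

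We use the relative deviation inequalities of Vapnik and Chervonenkis [22, Theorem 5.1]. Let a class of sets have shatter coefficient $\mathbb S$, and let $P_\nu$ be the empirical measure of $\nu$ i.i.d. observations. Put $\eta=\{\log\mathbb S(2\nu)+\log(4/\delta)\}/\nu$. With probability at least $1-2\delta$, every set $S$ in the class satisfies

$$PS-P_\nu S\le2\sqrt{\eta\,PS},\qquad P_\nu S-PS\le2\sqrt{\eta\,P_\nu S}.$$

**Lemma 1** *Suppose $\varepsilon\le1$. There is an event of probability at least $1-2n^{-2}$ on whose intersection with $\mathcal W$ the following hold for all $\beta,\beta'$ and $a\ge0$, where $d=|\beta-\beta'|$:*

$$|g(\beta)-g(\beta')+H(\beta-\beta')|\le C\big\{(|\beta-\beta_0|+|\beta'-\beta_0|+\sqrt\varepsilon)\,d+\sqrt{\varepsilon d}+\varepsilon\big\}, \tag{A.1}$$

$$|g(\beta_0)|\le C\sqrt\varepsilon,\qquad |g(\beta)|\le C, \tag{A.2}$$

$$\|\hat H(\beta)-H\|\le C(|\beta-\beta_0|+h), \tag{A.3}$$

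$$P_n\{|y-x^T\beta|\le a\}\le C(a+\varepsilon_0). \tag{A.4}$$

*Bounds (A.1), (A.2) and (A.4) also hold for a prespecified subsample of size $\nu\ge n\varepsilon$, with $\varepsilon$ and $\varepsilon_0$ multiplied by $n/\nu$.*

**Proof** Consider Boolean combinations of at most four halfspaces in the vector $(y,x,w^0x,\sqrt{w^0}\,x)$. This class has $\log\mathbb S(2n)\le Cp\log n$. With the stated probability, therefore,

$$|(P_n-P)S|\le C(\sqrt{\varepsilon_0PS}+\varepsilon_0)$$

for all its members. Since $f\le1/\kappa$, this gives (A.4). If $0\le\chi\le K$ and the level sets of $\chi$ are in the class, integration over the levels gives

$$|(P_n-P)\chi|\le C\sqrt{\varepsilon_0}\int_0^K\sqrt{P(\chi>s)}\,ds+CK\varepsilon_0. \tag{A.5}$$

We first use the weights $w^0$, which satisfy $E(w^0\mid y,x)=1$ and $w^0\le1/\kappa$. Let $u$ be a unit vector.

The difference $\psi(y-x^T\beta)-\psi(y-x^T\beta')$ is a difference of indicators of two sets on which $y$ lies between $x^T\beta$ and $x^T\beta'$. For either set $S$, we have $PS\le Cd$ and $E[w^0|u^Tx|\mathbb 1_S]\le Cd$. Applying (A.5) to $\chi=w^0(\pm u^Tx)_+\mathbb 1_S$ bounds its deviation by $C(\sqrt{\varepsilon d}+\varepsilon)$. The mean of $g(\beta)-g(\beta')$ is

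$$-E\Big[x\int_{x^T\beta'}^{x^T\beta}f(s\mid x)\,ds\Big].$$

By Assumption 1(b),(c) and Hölder's inequality, this differs from $-H(\beta-\beta')$ by at most $C(|\beta-\beta_0|+|\beta'-\beta_0|)d$. On $\mathcal W$, changing $w^0$ to $w$ adds at most

$$\sqrt\varepsilon\sum_S P_n[w^0|u^Tx|\mathbb 1_S]\le C\sqrt\varepsilon\,(d+\varepsilon).$$

This proves (A.1). Taking $S$ to be the whole space or $\{y<x^T\beta_0\}$ gives $P_n[w^0|u^Tx|]\le C$ and (A.2) in the same way.

For (A.3), take $\chi=w^0(u^Tx)^2\mathbb 1(|y-x^T\beta|\le h)$. Then $\chi\le\xi^2/\kappa$ and $P(\chi>s)\le Ch/s$. By (A.5), the deviation of $\chi/(2h)$ is at most $C(\sqrt{\varepsilon/h}+\varepsilon/h)\le Ch$. Its mean is bounded and equals $u^THu+O(|\beta-\beta_0|+h)$. Changing the weights adds $O(\sqrt\varepsilon)$.

The proof for a subsample is identical. ∎

We work on the event of Lemma 1 from now on, with $\varepsilon$ sufficiently small.

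**Lemma 2** *There are constants $C_0,r_0>0$ such that, for $C_0\sqrt\varepsilon\le r\le r_0$,*

$$|\beta-\beta_0|\ge r\quad\Longrightarrow\quad L(\beta)-\min L\ge\kappa r^2/8.$$

*The set $\hat B$ is nonempty, and each $\hat\beta\in\hat B$ satisfies $|\hat\beta-\beta_0|\le C_0\sqrt\varepsilon$ and $|g(\hat\beta)|\le C\varepsilon$.*

**Proof** By (A.1) and (A.2), $|g(\beta_0+\Delta)+H\Delta|\le C(\sqrt\varepsilon+|\Delta|^2)$ for $|\Delta|\le1$. For suitable $C_0$ and $r_0$, it follows that

$$-\Delta^Tg(\beta_0+\Delta)\ge\kappa|\Delta|^2/2\qquad\text{when } C_0\sqrt\varepsilon/2\le|\Delta|\le r_0.$$

For a unit vector $u$ and $s\ge r$, the subgradient inequality at $\beta_0+ru/2$ gives

$$L(\beta_0+su)\ge L(\beta_0+ru/2)+\kappa r^2/8.$$

This proves the growth bound and the existence and location of the minimizers.

At $\hat\beta$ some subgradient vanishes. It differs from $-g(\hat\beta)$ only through observations with zero residual. By (A.4) with $a=0$, these contribute at most $C\xi\varepsilon_0\le C\varepsilon$. ∎

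**Proof of Theorem 1** Fix $\hat\beta\in\hat B$ and put $\delta=|\beta-\hat\beta|$. If $\delta$ is below a small constant, (A.3) gives $\|\hat H(\beta)^{-1}\|\le2/\kappa$. The error after one step of (2) is

$$\hat H(\beta)^{-1}\big[\{\hat H(\beta)-H\}(\beta-\hat\beta)+\{g(\beta)-g(\hat\beta)+H(\beta-\hat\beta)\}+g(\hat\beta)\big].$$

By Lemmas 1 and 2, its norm is at most $C\{(\delta+h)\delta+\sqrt{\varepsilon\delta}+\varepsilon\}$. Since $h^3=\varepsilon$, we have $h\delta\le\max(\delta^2,\sqrt{\varepsilon\delta})$.

Choose a large constant $C_1$, let $a_j$ be $C_1$ times the error after $j$ Newton steps, and put $\varepsilon_1=C_1^3\varepsilon\le1/8$. Whenever $a_j\le1/2$,

$$a_{j+1}\le\max\{a_j^2,\ \sqrt{\varepsilon_1a_j},\ \varepsilon_1\}. \tag{A.6}$$

The right side is nondecreasing in $a_j$. It equals $a_j^2$ above $\varepsilon_1^{1/3}$, and $\sqrt{\varepsilon_1a_j}$ on $[\varepsilon_1,\varepsilon_1^{1/3}]$. Induction gives

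$$a_0\le\tfrac12\ \Longrightarrow\ a_j\le\max\{a_0^{2^j},\varepsilon_1^{1/3}\}, \tag{A.7}$$

$$a_j\le\varepsilon_1Q\ \text{ with }\ 1\le Q\le\varepsilon_1^{-2/3}\ \Longrightarrow\ a_{j+l}\le\varepsilon_1Q^{2^{-l}}. \tag{A.8}$$

Next consider Step 1. Sum the usual inequality for $|\beta-\hat\beta|^2$ along the subgradient steps. The average of the iterates then has objective gap at most

$$\frac{|\hat\beta|^2+\sup|g|^2}{2\sqrt T}\le\frac C{\sqrt T}.$$

By Lemma 2, $a_0\le1/2$ once $T$ exceeds a constant.

After $\lceil\log_2\log_2n\rceil$ Newton steps, (A.7) gives $a_j\le\varepsilon_1^{1/3}$. After as many further steps, (A.8) with $Q=\varepsilon_1^{-2/3}\le n$ gives $a_j\le2\varepsilon_1$. This proves (a).

For large $n$, the ball of radius $t=\varepsilon\log n$ about $\tilde\beta$ therefore contains $\hat B$. On this ball, (3) equals $L$ up to a constant, which proves (b). Part (c) is (A.4) with $a=\xi t$. None of these bounds refers to the split. ∎

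**Proof of Corollary 1** The logistic maximum likelihood estimator satisfies

$$\hat\gamma-\gamma_0=F^{-1}n^{-1}\sum_iz_i\{R_i-\pi(z_i)\}+o_p(n^{-1/2}).$$

Since $w_i=R_i(1+e^{-z_i^T\hat\gamma})$ and $z$ is bounded, Assumption 1(d) holds. A Taylor expansion gives

$$g(\beta_0)=n^{-1}\sum_iw_i^0\zeta_i-\Psi(\hat\gamma-\gamma_0)+o_p(n^{-1/2}).$$

By (A.1), Lemma 2 and Theorem 1(a), $\tilde\beta-\beta_0=H^{-1}g(\beta_0)+O_p(\varepsilon^{3/4})$. Finally, $\operatorname{Cov}\{w^0\zeta,z(R-\pi)\}=\Psi$, and the central limit theorem applies. ∎

## Appendix B: Proof of Theorem 2

Here $\varepsilon\asymp\log n/n$. All transmitted numbers are rounded to multiples of $n^{-A-4}$. On the event of Lemma 1 they are bounded by a power of $n$, so each takes $O(\log n)$ bits. Rounding perturbs $g$, $\hat H$ and the iterates by $o(\varepsilon)$, so (A.6) remains valid. It perturbs (3) by $o(n^{-A})$ uniformly on the ball. Hence the screening round solves (1) whenever that ball meets $\hat B$.

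**(a)** Apply Lemmas 1 and 2 at each site, with $M\varepsilon=o(1)$ in place of $\varepsilon$. The total failure probability is $o(1)$. Let $g_m$ be the score of site $m$, normalized by $n/M$, and let $\hat\beta_m$ be a local minimizer. Then

$$|\hat\beta_m-\beta_0|\le C\sqrt{M\varepsilon},\qquad |g_m(\hat\beta_m)|\le CM\varepsilon.$$

By (A.1),

$$|H(\hat\beta_m-\hat\beta)-g_m(\hat\beta)|\le C(M\varepsilon)^{3/4}.$$

Average over $m$ and use $M^{-1}\sum_mg_m(\hat\beta)=g(\hat\beta)=O(\varepsilon)$. This gives $|\beta^{[1]}-\hat\beta|\le C(M\varepsilon)^{3/4}$, which is $o(\varepsilon^{1/3})$ by (4). Now (A.8) with $Q=C(M^3/\varepsilon)^{1/4}$ proves (a).

**(b)** Take $k=\lceil\ell\rceil+3$. Then $(M^3n)^{2^{-k-1}}\le n^{2^{-k}}\le(Mb)^{1/8}$. Screen around $\beta^{[k]}$ with $t=(Mb)^{1/4}\varepsilon$. By (a), the ball contains $\hat B$ for large $n$. By the local form of (A.4), each site sends at most

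$$C(nt/M+\log n)\le Cb^{1/4}\log n$$

observations. These occupy $O(b^{1/4}\log^2n)=o(b)$ bits.

**(c)** In the first round, evaluate $L(\beta)-L(0)$ on a regular grid in $[-\log b,\log b]^p$ with $\lfloor b^{1/(2p)}\rfloor$ points per axis. This takes $O(\sqrt b\log n)=o(b)$ bits per site. By (A.2), $L$ is Lipschitz, so the best grid point has objective gap $O(b^{-1/(2p)}\log b)$. Lemma 2 then gives $a_0\le b^{-c}$ for a constant $c>0$.

Since $M\le b$, we have $\log_2(\log n/\log b)\le\ell+1$. By (A.7), $\ell+O(1)$ Newton steps give $a_j\le\varepsilon_1^{1/3}$. By (A.8), another $\ell+O(1)$ steps give $a_j\le\varepsilon_1b^{1/8}$. Screen with $t=b^{1/4}\varepsilon$. By (A.4), all sites together send $O(b^{1/4}\log n)$ observations, which again occupy $o(b)$ bits. ∎

## Appendix C: Proof of Theorem 3

Put $\alpha=1/\log n$, and let $n$ be large. We reduce the problem to finding an order statistic of data held by two players. Each player sends $Mb$ bits per round.

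### C.1 Instances

An *instance* $I$ specifies sample sizes $\nu_1,\nu_2$, a rank $J$, and the law of a random density on $[0,1]$. The players draw densities independently from this law, and player $a$ observes $\nu_a$ i.i.d. points from its density. Put $N=\nu_1+\nu_2$ and $u_0=J/N$, and let $Y_{(J)}$ be the $J$th smallest pooled point. Call $I$ *regular* if

$$\min(\nu_1,\nu_2)\ge N/4,\qquad \alpha\le u_0\le1-\alpha.$$

Let $s_k(I,d)$ be the supremum, over $k$-round protocols, of the probability that the output is within $d/N$ of $Y_{(J)}$.

We use two kinds of instance. Each has a scale $\sigma$ and a partition of $[0,1]$ into $D=\lceil\Lambda/\sigma\rceil$ equal cells.

*Uniform instances.* The density is $1$, and $\sigma=\sqrt{u_0(1-u_0)/N}$.

*Perturbed instances.* Let $k_1\ge0$ be an integer. Starting from $v_0=1$, define

$$\sigma_j=\alpha^3v_j,\qquad D_j=\lceil\Lambda/\sigma_j\rceil,\qquad v_{j+1}=v_j/D_j.$$

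Let $\phi$ consist of a triangular bump of integral $1$ on $[0,\alpha/4]$ and its negative on $[1-\alpha/4,1]$. The density of level $k_1$ is $1$. For $j<k_1$, the density of level $j$ is built in two steps:

- Start with $1+\sigma_j\theta\phi$, where $\theta$ is uniform on $[0,1]$.
- On each of the $D_j$ cells that lies in $[\alpha/4,1-\alpha/4]$, replace the constant $1$ by an independent density of level $j+1$, with its argument rescaled to the cell.

A perturbed instance of level $j<k_1$ uses this law and $\sigma=\sigma_j$.

At a grid point $u\in[\alpha/4,1-\alpha/4]$, the distribution function of level $j$ equals $u+\sigma_j\theta$. Every cell in that interval has mass $1/D_j$.

In a density of level $0$, all bumps have disjoint interiors. A bump of level $j$ has height at most $8\alpha^2$ and slope at most $64\sigma_j/(\alpha^2v_j)=64\alpha$. The density is therefore $1$-Lipschitz on $[0,1]$ and within $8\alpha^2$ of $1$.

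### C.2 Eliminating a round

The *coarse data* $Z_a$ of player $a$ consist of its cell counts and, in a perturbed instance, its top-level variable $\theta$. Given $Z_a$, the contents of that player's cells are independent.

The counts determine the cell $l^*$ containing $Y_{(J)}$. They also determine the sample sizes $\nu_1',\nu_2'$ in that cell and the rank $J'$ of $Y_{(J)}$ within it. If the cell lies in $[\alpha/4,1-\alpha/4]$, its rescaled contents form an instance $I'$. This instance is uniform if $I$ is uniform, and of level $j+1$ if $I$ is of level $j$.

**Lemma 3** *Let $I$ be regular, with $N\le n$ and $N/D\ge\log^4n$. If $I$ is perturbed, assume also that $\sigma^2N\ge1$. There is an event $G$, determined by the counts, on which $I'$ is defined and*

$$|\nu_a'-\nu_a/D|\le\alpha\nu_a/D\quad(a=1,2),\qquad \alpha\le J'/N'\le1-\alpha, \tag{C.1}$$

*and for which, for all $k\ge1$ and $d>0$,*

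$$s_k(I,d)\le E\big[\mathbb 1_G\,s_{k-1}\{I',(1+\alpha)d\}\big]+C\alpha^{2/3}.$$

**Proof** Put $\lambda=\alpha^{-1/3}$. Choose grid points $u_-<u_0<u_+$ whose distances from $u_0$ lie between $\lambda\sigma$ and $2\lambda\sigma$. For large $n$, we have $2\lambda\sigma\le\alpha/2$. Let $F_a(u)$ count the points of player $a$ below $u$, and put $F=F_1+F_2$.

*Step 1: anticoncentration.* For each grid point $u\in[u_-,u_+]$,

$$\max_iP\{F_a(u)=i\}\le C/(\sigma N). \tag{C.2}$$

In the uniform case, this is the binomial bound $C\{\nu_au(1-u)\}^{-1/2}$. In the perturbed case, the probability equals

$$\int_0^1P\{\mathrm{Bin}(\nu_a,u+\sigma\theta)=i\}\,d\theta\le\frac1{\sigma(\nu_a+1)}.$$

By independence, (C.2) also holds for $F(u)$.

*Step 2: the good event.* Let $G$ be the event that:

1. $F(u_-)<J\le F(u_+)$;
2. in each cell of $[u_-,u_+]$, each player's count lies within a factor $1\pm\alpha$ of $\nu_a/D$;
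3. $|F(u)-J|>2\alpha N/D$ at every grid point of $[u_-,u_+]$.

Given the $\theta$'s, the count $F(u_\pm)$ has mean within $\sigma N$ of $Nu_\pm$ and variance at most $C\sigma^2N^2$. By Chebyshev's inequality, condition 1 fails with probability at most $C/\lambda^2$. By Chernoff's bound, condition 2 fails with probability at most $4n\exp(-\log^2n/12)$. The interval has at most $C\lambda\sigma D$ grid points, so (C.2) shows that condition 3 fails with probability at most

$$C\lambda\sigma D\cdot\frac{\alpha N}{D}\cdot\frac1{\sigma N}=C\lambda\alpha.$$

Thus $P(G^c)\le C\alpha^{2/3}$, and (C.1) holds on $G$.

*Step 3: neither player can predict the cell.* Let cell $l\subset[u_-,u_+]$ have left endpoint $u$. On $G\cap\{l^*=l\}$ we have $J-2N/D\le F(u)<J$. Given $Z_1$, this confines $F_2(u)$ to at most $2N/D+1$ integers. By (C.2) and symmetry, for all $l$ and both players,

$$P(G,\ l^*=l\mid Z_a)\le C/(\sigma D)\le C/\Lambda. \tag{C.3}$$

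*Step 4: the first messages say little about that cell.* Since the input law is fixed, we may take the protocol to be deterministic. Let $Q_a$ be the first message of player $a$, and let $X_{a,l}$ be the rescaled contents of its cell $l$. Write $i_a(l,Z_a)$ for the mutual information between $Q_a$ and $X_{a,l}$, conditional on the observed value of $Z_a$.

The cell contents are conditionally independent, so $\sum_li_a(l,Z_a)\le Mb\log2$. With (C.3), this gives

$$E[\mathbb 1_G\,i_a(l^*,Z_a)]\le CMb/\Lambda=C\alpha^2.$$

Given $(Z_1,Z_2)$, the players are independent. Let $V$ be the total variation distance between the conditional law of $(Q_1,Q_2,X_{1,l^*},X_{2,l^*})$ and the product of its four marginals. Pinsker's and Jensen's inequalities give $E[\mathbb 1_GV]\le C\alpha$.

*Step 5: simulation.* Fix coarse data in $G$, and give the players inputs from $I'$. They draw $Q_1,Q_2$ publicly from their conditional marginals, independently of these inputs. Each player places its input in cell $l^*$. It then privately draws the rest of its sample from the conditional law given $(Z_a,Q_a,X_{a,l^*})$, defined arbitrarily on null sets. The players run the remaining $k-1$ rounds, and the output is rescaled.

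The joint law of this simulation is within $V$ of the true conditional law. The rescaled tolerance is $Dd/N\le(1+\alpha)d/N'$. The original protocol therefore has conditional success probability at most $s_{k-1}\{I',(1+\alpha)d\}+V$. Averaging and adding $P(G^c)$ proves the lemma. ∎

### C.3 Iteration

We apply Lemma 3 at most $2\log_2\log n$ times. The additive errors then total $o(1)$, and the factors $1\pm\alpha$ multiply to $1+o(1)$. Our initial instances have $\min(\nu_1,\nu_2)\ge\{1/3-o(1)\}N$ and $u_0\to\tau$. By (C.1), all later instances reached on the good events are regular.

First consider uniform instances. If $N\ge\Lambda^8$, then

$$N/D\ge\frac{\sqrt{N\alpha/2}}{2\Lambda}\ge\log^4n,$$

so the lemma applies, and $N'\ge\sqrt N/\Lambda^2$ on $G$. After $j$ steps the sample size is at least $N^{2^{-j}}\Lambda^{-4}$. Thus $k$ steps are allowed if $N^{2^{-k-1}}\ge\Lambda^3$.

With no rounds left, the output is independent of the data. In a regular uniform instance of size $N$ with $\alpha N\ge2$, the Beta density of $Y_{(J)}$ is at most $C\sqrt{N/\alpha}$. Hence $s_0(I,d)\le Cd/\sqrt{N\alpha}$. Combining these facts,

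$$s_k(I,d)\le o(1)+\frac{Cd\,\Lambda^2}{\sqrt\alpha\,N^{2^{-k-1}}}\qquad\text{if }N^{2^{-k-1}}\ge\Lambda^3. \tag{C.4}$$

**Proof of (a) and (b)** Let $R\equiv1$, and let $x$ be uniform on the $p$ standard basis vectors. Let $y$ be uniform on $[0,1]$ and independent of $x$. Assumption 1 holds with $\kappa$ depending on $p$ and $\tau$.

Call an observation *relevant* if $x$ is the first basis vector. Condition on all covariates and on the irrelevant responses. Merge the first $\lfloor M/2\rfloor$ sites into one player and the remaining sites into the other. The relevant responses form a uniform instance with $N=\{1+o_p(1)\}n/p$ and $J=\lceil\tau N\rceil$.

The objective (1) separates across coordinates. In the first coordinate, its minimizers lie in $[Y_{(J)},Y_{(J+1)}]$. Its slope has absolute value at least $1/n$ outside $[Y_{(J-1)},Y_{(J+1)}]$, an interval of length $O_p(1/n)$.

For (a), apply (C.4) with $d=2n^{2^{-k-1}}\Lambda^{-3}\ge2\Lambda$. The bound is $o(1)+C/(\Lambda\sqrt\alpha)=o(1)$, and the length of the interval is $o_p(d/N)$. This proves (a).

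For (b), the slope bound shows that, outside an event of probability $o(1)$,

$$L(\check\beta)-\min L\le n^{-2}\quad\Longrightarrow\quad|\check\beta_1-Y_{(J)}|\le\Lambda/N. \tag{C.5}$$

Since $\Lambda\le(Mb)^2$, the condition $n^{2^{-k-1}}\ge\Lambda^4$ holds for $k\le\ell-4$. Applying (C.4) with $d=\Lambda$ proves (b).

**Proof of (c)** Let $k_1$ and $k_2$ be the largest integers such that

$$\Lambda^{3\cdot2^{k_1}}\le n^{1/4},\qquad (n^{3/4})^{2^{-k_2-1}}\ge\Lambda^4.$$

Both are at least $\ell-O(1)$. If either is negative, $\ell$ is bounded, and (c) is vacuous for large $C$.

Draw independent densities $f_1,f_2$ of level $0$. Keep the law of $x$ and of the irrelevant responses. Assign each observation to site 1 or site 2 with equal probability, and draw a relevant response at site $a$ from $f_a$.

Given $(f_1,f_2)$, the pooled sample is i.i.d., and its relevant responses have density $(f_1+f_2)/2$. By Sect. C.1, Assumption 1 holds with a common $\kappa$, and (C.5) remains valid. Condition on the covariates, the site labels and the irrelevant responses. We obtain an instance of level $0$ with $N_0=\{1+o_p(1)\}n/p$.

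We have $v_{j+1}\ge\alpha^3v_j^2/(2\Lambda)\ge v_j^2/\Lambda^3$, so

$$v_j\ge\Lambda^{3-3\cdot2^j}\ge\Lambda^3n^{-1/4}\qquad(j\le k_1).$$

On the good events, the sample size at level $j\le k_1$ is $N_j=\{1+o(1)\}N_0v_j\ge n^{3/4}$. For $j<k_1$, we also have $\sigma_j\ge n^{-1/4}$ and $N_j/D_j\ge n^{3/4}$. Lemma 3 therefore applies $k_1$ times and leaves a regular uniform instance of size at least $n^{3/4}$.

Apply (C.4) to that instance with $k=k_2$ and $d=2\Lambda$. The bound is $o(1)+C/(\Lambda\sqrt\alpha)=o(1)$. By (C.5), a protocol with at most $k_1+k_2$ rounds solves (1) with probability $o(1)$ on average over $(f_1,f_2)$. The same then holds for some fixed pair. Since $k_1+k_2\ge2\ell-C$, this proves (c). ∎

## References

1. Koenker R, Bassett G (1978) Regression quantiles. Econometrica 46:33–50
2. Sherwood B, Wang L, Zhou XH (2013) Weighted quantile regression for analyzing health care cost data with missing covariates. Stat Med 32:4967–4979
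3. Fan Y, Zhou H, Zhou J, Tong T, Lin N (2026) Distributed quantile regression for big data with missing covariates. Stat Biosci. https://doi.org/10.1007/s12561-026-09528-6
4. He B, Yuan X (2012) On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method. SIAM J Numer Anal 50:700–709
5. Yang WH, Han D (2016) Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. SIAM J Numer Anal 54:625–640
6. Chen X, Liu W, Zhang Y (2019) Quantile regression under memory constraint. Ann Stat 47:3244–3273
7. Chen X, Liu W, Zhang Y (2022) First-order Newton-type estimator for distributed estimation and inference. J Am Stat Assoc 117:1858–1874
8. Tan KM, Battey H, Zhou WX (2022) Communication-constrained distributed quantile regression with optimal statistical guarantees. J Mach Learn Res 23(272)
9. Li K, Wang B (2026) Clouded representatives and score matching for distributed quantile regression. arXiv:2611.07273
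10. Chang J, Jiang Y, Yang L, Zhou WX (2026) Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929
11. Weng T, Guo X, Rao H (2026) Batch-stable estimation and inference for high-dimensional quantile regression with streaming data. arXiv:2612.21752
12. Assadi S, Karpov N, Zhang Q (2019) Distributed and streaming linear programming in low dimensions. In: Proceedings of PODS
13. Ghadiri M, Lee YT, Padmanabhan S, Swartworth W, Woodruff DP, Ye G (2024) Improving the bit complexity of communication for distributed convex optimization. In: Proceedings of STOC
14. Bickel PJ (1975) One-step Huber estimates in the linear model. J Am Stat Assoc 70:428–434
15. Jurečková J, Malý M (1995) The asymptotics for studentized k-step M-estimators of location. Seq Anal 14:229–245
16. Portnoy S, Koenker R (1997) The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. Stat Sci 12:279–300
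17. Munro JI, Paterson MS (1980) Selection and sorting with limited storage. Theor Comput Sci 12:315–323
18. Guha S, McGregor A (2009) Stream order and order statistics: quantile estimation in random-order streams. SIAM J Comput 38:2044–2059
19. Chakrabarti A, Jayram TS, Pătraşcu M (2008) Tight lower bounds for selection in randomly ordered streams. In: Proceedings of SODA
20. Chakrabarti A, Cormode G, McGregor A (2016) Robust lower bounds for communication and stream computation. Theory Comput 12(10)
21. Miltersen PB, Nisan N, Safra S, Wigderson A (1998) On data structures and asymmetric communication complexity. J Comput Syst Sci 57:37–49
22. Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab Stat 9:323–375
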